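\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Lk}{\mathcal{L}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Pm}{P^{\mathrm{missed}}}

\title{Finite-sample coverage and evidence bounds for ellipsoidal and MLFriends-type nested sampling on convex contours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested sampling repeatedly replaces the worst of $K$ live points by a draw from the prior above the current likelihood threshold. Region-based implementations draw from a region fitted to the live points. Whatever one region misses is absent from the points to which later regions are fitted, so coverage errors can grow exponentially with the depth $T$, the logarithm of the prior compression. We prove that a small margin prevents this. We assume a uniform prior on a convex body in $d$ dimensions, a plateau-free likelihood with convex contours, and a region rebuilt at every iteration. If an ellipsoid enclosing the live points is enlarged by any factor $1+\eta\in(1,2]$, then with high probability every region down to depth $T$ misses only a fraction $O((d^2\ln K+\ln T)/(\eta^2K))$ of the contour. Up to logarithmic factors, $T/\varepsilon^2+d^2T/(\eta^2\varepsilon)$ live points then give the evidence $Z$ to relative error $\varepsilon$, where $T\approx\ln(\Lk_{\max}/\varepsilon Z)$. The same holds, with $\eta=1/(2d)$, for MLFriends with any learned Mahalanobis metric, provided its bootstrap samples are made smaller by a factor of about $d^4$, again up to logarithms. The ellipsoidal result extends to nearly convex contours. Without enlargement, exponentially many live points can be necessary. For arbitrary plateau-free likelihoods we prove one half of the guarantee: enclosing unions of ellipsoids cannot substantially overestimate $Z$ once $K$ is polynomially large in $d$, $T$ and the number of ellipsoids.
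\end{abstract}

\noindent\textbf{Keywords:} Nested sampling, Monte Carlo algorithms, convex geometry

\section{Introduction}

Nested sampling \citep{Skilling2006} is a standard tool for Bayesian model comparison in the physical sciences. It computes the evidence $Z=\int\Lk\,d\pi$ by evolving $K$ live points. Iteration $i$ discards the live point $\theta_i$ of lowest likelihood $\Lk_i$ and replaces it by a draw from the prior $\pi$ restricted to $\{\Lk>\Lk_i\}$. The prior mass $X_i$ of this set is estimated by $\xi_i=e^{-i/K}$. After $N$ iterations the output is
\begin{equation}\label{eq:Z}
\hat Z=\sum_{i=1}^N w_i,\qquad w_i=\Lk_i\,(\xi_{i-1}-\xi_i),
\end{equation}
together with the weighted posterior sample $\sum_i(w_i/\hat Z)\,\delta_{\theta_i}$. We call $-\ln X_i$ the \emph{depth} of the run.

The classical theory assumes that the likelihood-restricted prior sampling (LRPS) is exact. \citet{Chopin2010} prove a central limit theorem in that setting. For step samplers, which move a live point by a Markov chain, \citet{Salomone2018} prove consistency of a sequential Monte Carlo variant, and \citet{Talbot2026} characterise when the replacement is exact. Both use the fact that the chain leaves the restricted prior invariant.

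Region samplers have no such invariance. They draw by rejection from an enlarged ellipsoid \citep{Mukherjee2006}, from a union of ellipsoids \citep{Feroz2009}, or from a union of balls with a bootstrapped radius \citep[MLFriends;][]{Buchner2016,Buchner2019}. That the region covers the contour is usually assumed, as \citet{Feroz2019} point out, and experiments show that it can fail \citep{Buchner2016,Dittmann2024}.

Our starting point is \citet{Buchner2026}, who estimates heuristically the fraction $\Pm$ of a contour that MLFriends misses when the live points are independent and uniform. That paper argues that these errors accumulate linearly over a run, and that a missed area of high likelihood is later recovered if the likelihood rises continuously towards it. It leaves open a rigorous bound carried through all iterations.

The difficulty is feedback. After one imperfect region the live points are no longer uniform, and the next region is fitted to them. Moreover, a missed piece that survives while the contour shrinks by $e^{-t}$ has its share multiplied by $e^t$. A loss of $1/K$ can therefore become a total loss at depth $\ln K$. This happens even for a log-concave likelihood in one dimension (Proposition~\ref{prop:nomargin}). Practical runs go far deeper than $\ln K$, so a limit $K\to\infty$ at fixed depth does not settle whether they are reliable.

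In this work we prove that, for a uniform prior and a plateau-free likelihood with convex contours, a region with a margin recovers lost volume faster than the shrinkage amplifies it. Suppose each region is an ellipsoid that encloses the current live points, enlarged linearly by $1+\eta$. Theorem~\ref{thm:main} shows that, with high probability and up to logarithmic factors in $K$ and $T$,
\[
\Pm_i\lesssim\frac{d^2}{\eta^2K},\qquad
\Bigl|\ln X_i+\frac iK\Bigr|\lesssim\sqrt{\frac TK}+\frac{d^2T}{\eta^2K}
\]
simultaneously for all iterations down to depth $T$, once $K\gtrsim d^2/\eta^2$. The square-root term is the statistical error of exact nested sampling. The constants are universal. No smoothness or conditioning is required, and the ellipsoid need not resemble or cover the contour.

The theorem also covers nearly convex contours for ellipsoids. For convex contours it covers MLFriends with arbitrary metric learning, after one change: the bootstrap training samples must be smaller. It does not cover the default MLFriends bootstrap. To our knowledge, these are the first error bounds for the standard estimator \eqref{eq:Z} under a region sampler that need only polynomially many live points in dimension and depth.

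The proof compares two effects. A set of simple shape that contains no live point cannot be much larger than what recent regions missed, since otherwise it would have been sampled. By the Brunn--Minkowski inequality, the margin then covers a definite share of that set. Over a short enough window of iterations the second effect wins. The first step adapts the $\epsilon$-net principle \citep{Haussler1987}. We handle adaptivity by embedding the run in a stream of independent points, a device also used in smoothed online learning \citep{Haghtalab2021}. For ellipsoids, the second step is the argument of Borell's lemma \citep{Borell1974}.

Section~\ref{sec:prelim} defines the algorithms, and Section~\ref{sec:correct} proves the main theorem. Section~\ref{sec:cost} bounds the number of likelihood evaluations. Section~\ref{sec:without} examines what remains without a margin or without convexity, and Section~\ref{sec:discussion} discusses the limitations.

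\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

\begin{assumption}\label{ass:basic}
The prior $\pi$ is uniform on a convex body $\Omega\subset\mathbb R^d$, such as the unit cube. The likelihood $\Lk\ge0$ is Borel measurable, $0<Z<\infty$, and the law of $\Lk$ under $\pi$ has no atoms.
\end{assumption}

Let $U(\theta)=\pi\{\Lk>\Lk(\theta)\}$, which is uniform on $(0,1)$ under $\pi$. The \emph{contour} of mass $x<1$ is $C(x)=\{U<x\}$, and we put $C(x)=\Omega$ for $x\ge1$. Each contour is a superlevel set of $\Lk$. Up to null sets, $\Lk=\varphi(U)$ for a non-increasing function $\varphi$ with $\int_0^1\varphi=Z$, and ordering points by $\Lk$ is the reverse of ordering them by $U$.

\begin{assumption}[Nearly convex contours]\label{ass:convex}
There is an $M\ge1$ such that $\conv C(x)\subseteq C(Mx)$ for all $x>0$.
\end{assumption}

The case $M=1$ means convex contours and includes all quasi-concave, hence all log-concave, likelihoods. Larger $M$ allows rough likelihoods with many local maxima. For example, let $\Lk(\theta)=f(\|\theta-\theta_0\|e^{\psi(\theta)/d})$, with any norm, $\theta_0\in\Omega$, $f$ continuous and strictly decreasing, and $|\psi|\le a$. Enclosing each contour between two balls around $\theta_0$ shows that $M=2e^{4a}$ works.

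\subsection{Rejection sampling}

A \emph{run} starts from $K\ge2$ independent prior draws. In iteration $i$, let $\theta_i$ be the live point with the largest $U$, and let $X_i=U(\theta_i)$. A region $R_i\subseteq\Omega$ is chosen measurably from the history, possibly using extra randomness. Then $\theta_i$ becomes a \emph{dead point} and is replaced by a uniform draw from $R_i\cap C(X_i)$. If that set is null, the run stalls. The missed fraction is
\[
\Pm_i=\pi\bigl(C(X_i)\setminus R_i\bigr)/X_i .
\]
Let $N(t)=\#\{i:X_i\ge e^{-t}\}$. A run is \emph{exact} if $R_i=\Omega$ for all $i$. In an exact run the ratios $X_i/X_{i-1}$ are independent $\mathrm{Beta}(K,1)$ variables, so $N(t)$ is a Poisson process of rate $K$ \citep{Skilling2006,Walter2017}.

\subsection{Ellipsoids and the MLFriends algorithm}

Ellipsoids are closed and non-degenerate throughout. We consider two conditions on a region.

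\medskip\noindent\textbf{Rule E$(\eta)$}, for $0<\eta\le1$. There is an ellipsoid $E$ containing all live points such that $R_i$ contains the intersection of $\Omega$ with the dilation of $E$ by $1+\eta$ about its centre.

\medskip\noindent\textbf{Rule F$(k)$}, for $2\le k\le K$. There are a Mahalanobis metric and a radius $r>0$ with two properties. Every live point has at least $k$ live points, itself included, at distance at most $r$. The region $R_i$ contains every point of $\Omega$ at distance less than $r$ from a live point.

\medskip
The ellipsoid and the metric may depend on the history in any way. Rule E includes the minimum-volume ellipsoid, and the covariance ellipsoid scaled to enclose the live points. Enlarging the volume by a fixed factor corresponds to $\eta$ of order $1/d$.

MLFriends first chooses a metric and then performs $m$ bootstrap rounds. Each round draws $n$ live points with replacement as a training set. It records the largest distance from an undrawn live point to the training set, or zero if all were drawn. The radius $r_{\max}$ is the maximum over the rounds, and the region is the union of the balls of radius $r_{\max}$ around all live points, intersected with $\Omega$. The algorithm described by \citet{Buchner2026} has $n=K$. We allow smaller $n$, as in the resampling schemes of \citet{Bickel1997}.

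\begin{lemma}\label{lem:boot}
During its first $N$ iterations, MLFriends coincides with a run obeying Rule F$(k)$, except with probability at most
\[
N\bigl\{1-(1-k/K)^n\bigr\}^m .
\]
If $1\le n\le K/(2k)$, this is at most $N2^{-m}$.
\end{lemma}

\begin{proof}
Let $r_k$ be the smallest radius within which every live point has $k$ live points. The run with radius $\max(r_{\max},r_k)$ obeys F$(k)$, and it agrees with MLFriends until the first iteration with $r_{\max}<r_k$. Some live point has fewer than $k$ live points, itself included, at distance less than $r_k$. A round that draws none of them returns a radius of at least $r_k$. Given the live points and the metric, each round does so independently, with probability at least $(1-k/K)^n\ge1-nk/K$. A union bound over iterations finishes the proof.
\end{proof}

\subsection{Poisson point process}\label{sec:stream}

We construct the run from a stream of \emph{arrivals} $(\theta,s)$, forming a Poisson process on $\Omega\times(0,\infty)$ with intensity $\pi(d\theta)\,ds$. Let $s_0$ be the time of the $K$th arrival. The first $K$ arrivals are accepted as the initial live points, and for $s<s_0$ we put $x_s=1$ and $R_s=\Omega$. For $s\ge s_0$, let $x_s$ be the largest $U$ among the live points, and let $R_s$ be the current region. Both are right-continuous step functions of $s$. An arrival $(\theta,s)$ is
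\[
\text{\emph{accepted} if }\theta\in C(x_{s-})\cap R_{s-},\qquad
\text{\emph{missed} if }\theta\in C(x_{s-})\setminus R_{s-}.
\]
After $s_0$, each accepted arrival replaces the worst live point. It is uniform on $C(x_{s-})\cap R_{s-}$, so this construction has exactly the law of the run. The same stream with $R_s\equiv\Omega$ drives the exact run to which we compare. Almost surely the values of $U$ at the arrivals are distinct and avoid any given countable set, and we assume this below.

For $B\subseteq\Omega$, let $\nu_B(s)$ count all arrivals in $B$ up to time $s$. Let $a_B(s)$ count those arrivals $(\theta,u)$ with $u\le s$ and $\theta\in B\cap R_{u-}$. Contours only shrink, and no point of $C(x_s)$ has been discarded by time $s$. Therefore
\begin{equation}\label{eq:live}
B\subseteq C(x_s)\quad\Longrightarrow\quad a_B(s)=\text{the number of live points in $B$ at time $s$}.
\end{equation}

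\section{Sampling correctly through all iterations}\label{sec:correct}

In this section Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold. We treat two cases together:
\begin{itemize}
\item[(E)] every region obeys Rule E$(\eta)$;
\item[(F)] $M=1$, every region obeys Rule F$(k)$, and we set $\eta=1/(2d)$.
\end{itemize}
Fix a depth $T\ge1+\ln M$ and a failure probability $\delta\in(0,1)$. Put
\begin{equation}\label{eq:params}
A=c_1\bigl(d^2\ln K+\ln(T/\delta)\bigr),\qquad b=48A/\eta^2,\qquad S=6KMe^T,
\end{equation}
where $c_1\ge3$ is a universal constant chosen in Lemma~\ref{lem:good}. From that lemma on we assume
\begin{equation}\label{eq:standing}
K\ge80Mb,\qquad\text{and in case (F)}\quad k\ge30b .
\end{equation}
In particular $A\ge2$, $b\ge96$ and $K\ge\max(100,d,M,10A)$. Let $\sigma$ be the first time at which $x_s<e^{-T}$, with $\sigma=\infty$ if there is none.

We use the Brunn--Minkowski inequality in its multiplicative form \citep[see][]{Gardner2002}. If $\mu$ is the uniform probability on a convex set, and $F,G,G'$ are measurable subsets of it, then for $0<t<1$
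\begin{equation}\label{eq:BM}
(1-t)F+tG\subseteq G'\quad\Longrightarrow\quad\mu(G')\ge\mu(F)^{1-t}\mu(G)^t .
\end{equation}

The first lemma reduces all ellipsoids and all metrics to finitely many sets. Its proof is in Appendix~\ref{app:nets}.

\begin{lemma}\label{lem:nets}
Let $W\subseteq\Omega$ be convex with $\pi(W)>0$, and let $\ell\ge\max(d,2)$ be an integer. There is a family $\mathcal B(W,\ell)$ of at most $\ell^{c_0d^2}$ measurable subsets of $W$, with $c_0$ universal, that is closed under complements in $W$ and has the following properties.
\begin{itemize}
\item[(i)] For each ellipsoid $E$, it contains sets $B^-\subseteq W\cap\operatorname{int}E$ and $B^+\supseteq W\cap E$ with $\pi(B^+\setminus B^-)\le\pi(W)/\ell$.
\item[(ii)] Let $E_0$ be an ellipsoid centred at $0$, let $g(y)=\pi(W\cap(y+E_0))$, and let $0\le a\le\pi(W)$. Then the family contains a set $H$ with
\[
\{y\in W:g(y)<a-3\pi(W)/\ell\}\subseteq H\subseteq\{y\in W:g(y)<a\}.
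\]
\end{itemize}
\end{lemma}

Consider the grid of masses $e^{-j/K}$ for $0\le j\le\lceil2KT\rceil$. For $x\in[e^{-2T},1]$, let $x^-\le x\le x^+$ be the nearest grid values. For each grid value $x$, with $W=\conv C(x)$, we call the following \emph{test sets}:
\[
W,\qquad C(x),\qquad C(e^{1/K}x)\setminus C(x),\qquad B\ \text{ and }\ B\cap C(x)\quad\text{for }B\in\mathcal B(W,K).
\]
They are deterministic, and there are at most $(2KT+2)(3+2K^{c_0d^2})$ of them.

\begin{lemma}\label{lem:good}
If $c_1$ is large enough, there is an event $\mathcal G$ of probability at least $1-\delta/4$ on which the following hold. For every test set $B$ and every $s>0$,
\begin{align}
\nu_B(s)&\le2s\pi(B)+A,\label{eq:G1}\\
\int_0^s\pi(B\cap R_u)\,du&\le2a_B(s)+2A.\label{eq:G2}
\end{align}
For every interval $V=(2^j,2^{j+1}]\cap(0,\sigma]$ with integer $0\le j\le\log_2S$,
\begin{equation}\label{eq:G3}
\#\{\text{missed arrivals during }V\}\le2\int_V\pi\bigl(C(x_u)\setminus R_u\bigr)\,du+A .
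\end{equation}
Moreover $s_0\ge K/3$, and for $s_0\le s<\sigma$,
\begin{equation}\label{eq:lower}
s\,x_s\ge K/3,\qquad s\,(x_s/M)^-\ge K/(4M).
\end{equation}
\end{lemma}

\begin{proof}
If a counting process $Y$ has continuous compensator $\bar Y$, then $\exp\{\lambda Y-(e^\lambda-1)\bar Y\}$ is a non-negative supermartingale starting at $1$. Apply the maximal inequality with $\lambda=1$ and $\lambda=-1$. It shows that each of the events
\[
\{\exists s:Y(s)>2\bar Y(s)+A\},\qquad\{\exists s:\bar Y(s)>2Y(s)+2A\}
\]
has probability at most $e^{-A}$. The compensators of $\nu_B$, of $a_B$ and of the count in \eqref{eq:G3} are $s\pi(B)$ and the two displayed integrals. Since $e^{-A}=K^{-c_1d^2}(\delta/T)^{c_1}$, a union bound gives \eqref{eq:G1}--\eqref{eq:G3} for large $c_1$.

For $s_0\le s<\sigma$, the test set $C(x_s^+)$ contains all $K$ live points. So \eqref{eq:G1} gives $s x_s^+\ge(K-A)/2\ge0.45K$. Adjacent grid values have ratio $e^{-1/K}\ge0.99$, and \eqref{eq:lower} follows. The same argument with $B=\Omega$ bounds $s_0$.
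\end{proof}

We track the missed mass inside a convex part of the contour. For $s<\sigma$ define
\[
I_s=\conv C\bigl((x_s/M)^-\bigr),\qquad\rho(s)=s\,\pi(I_s\setminus R_s).
\]
The set $I_s$ is a test set, it decreases with $s$, and $I_s\subseteq C(x_s)$ by Assumption~\ref{ass:convex}. Our aim is to show that $\rho(s)\le b$. The next lemma says that a set without live points is hardly larger than what recent regions missed.

\begin{lemma}\label{lem:empty}
On $\mathcal G$, let $s<\sigma$ and suppose that $\rho(u)\le b$ for all $u<s$. Then
\begin{equation}\label{eq:upper}
s\,\pi(I_s)\le5K,\qquad s\,x_s\le6KM .
\end{equation}
Every test set $B\subseteq I_s$ that contains no live point at time $s$ satisfies
\begin{equation}\label{eq:empty}
s\,\pi(B)\le(1+\eta/2)\,b-5 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B\subseteq I_s$ be a test set. For $u<s$ we have $B\subseteq I_u$, so $\pi(B)\le\pi(B\cap R_u)+b/u$. Integrate this over $[(1-\tau)s,s]$, where $0<\tau\le1/2$. Using \eqref{eq:G2} and $-\ln(1-\tau)\le\tau+\tau^2$, we obtain
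\[
s\,\pi(B)\le\frac{2a_B(s)+2A}{\tau}+(1+\tau)\,b .
\]
For $B=I_s$ and $\tau=1/2$, \eqref{eq:live} gives $a_B(s)\le K$, so the right side is at most $5K$. Together with $\pi(I_s)\ge0.99\,x_s/M$, this proves \eqref{eq:upper}.

If $B$ contains no live point, then $a_B(s)=0$. Take $\tau=\eta/4$. Then \eqref{eq:empty} follows from $8A/\eta+5\le12A/\eta=\eta b/4$.
\end{proof}

The margin more than cancels the factor $1+\eta/2$.

\begin{lemma}\label{lem:margin}
Under the hypotheses of Lemma~\ref{lem:empty}, $\rho(s)\le(1-\eta^2/4)\,b$.
\end{lemma}

\begin{proof}
For $s<s_0$ we have $\rho(s)=0$, so let $s\ge s_0$. Write $I=I_s$, and let $\mu$ be the uniform probability on $I$. We use Lemma~\ref{lem:nets} with $W=I$ and $\ell=K$. By \eqref{eq:upper}, its error unit satisfies $s\pi(I)/K\le5$. In each case we find a number $h$ such that
\begin{equation}\label{eq:two}
s\,\pi(I)\,h\le(1+\eta/2)\,b,\qquad\mu(I\setminus R_s)\le(1-\eta/2)\,h .
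\end{equation}
These two inequalities prove the lemma. Note that the first, with \eqref{eq:lower} and \eqref{eq:standing}, implies $h\le8Mb/K\le1/10$.

\medskip\noindent\textbf{Case (E).}
Let $E$ be the ellipsoid of Rule E, and put $h=\mu(I\setminus E)$. The test set $I\setminus B^+$ contains no live point, and $\pi(I\setminus E)\le\pi(I\setminus B^+)+\pi(I)/K$. So \eqref{eq:empty} gives the first inequality in \eqref{eq:two}.

Put the origin at the centre of $E$, and let $\|\cdot\|$ be the norm with unit ball $E$. Set $t=\eta/(2+\eta)$. If $z\in I\setminus R_s$ and $y\in I\cap E$, then
\[
\|(1-t)z+ty\|>(1-t)(1+\eta)-t=1 .
\]
By convexity, $(1-t)(I\setminus R_s)+t(I\cap E)\subseteq I\setminus E$. Hence \eqref{eq:BM} gives $h\ge\mu(I\setminus R_s)^{1-t}(1-h)^t$. Since $t/(1-t)=\eta/2$ and $h\le1/10$,
\[
\mu(I\setminus R_s)\le h\Bigl(\frac h{1-h}\Bigr)^{\eta/2}\le3^{-\eta}h\le(1-\eta/2)\,h .
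\]

\medskip\noindent\textbf{Case (F).}
Here $I=C(x_s^-)$. Let $E_0$ be the closed ball of radius $r$ about $0$ in the current metric, and put $g(y)=\pi(I\cap(y+E_0))$.

\emph{Live points have large $g$.} All live points outside $I$ lie in the test set $C(x_s^+)\setminus I$, whose mass is at most $(e^{1/K}-1)\pi(I)\le6/s$. By \eqref{eq:G1} there are at most $A+12\le k/2$ of them. Thus $I$ contains live points, and for each such point $y$ the set $I\cap(y+E_0)$ contains at least $k/2$ live points. Applying \eqref{eq:G1} to the set $B^+$ of the ellipsoid $y+E_0$ gives $k/2\le2(s\,g(y)+5)+A$. Therefore $s\,g(y)\ge k/5$.

Take $H$ from Lemma~\ref{lem:nets}(ii) with $a=k/(5s)$, which is at most $\pi(I)$ by what we just proved. Then $H$ contains no live point, so $h=\mu(H)$ satisfies the first inequality in \eqref{eq:two}. On $I\setminus H$ we have $s\,g\ge k/5-15$.

\emph{Points with moderately large $g$ are covered.} If $y'\in I\setminus R_s$, the interior of $y'+E_0$ contains no live point. Applying \eqref{eq:empty} to the set $B^-$ of this ellipsoid gives $s\,g(y')\le(1+\eta/2)b\le2b$. So every $y'\in I$ with $s\,g(y')>2b$ lies in $R_s$.

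\emph{The gap between these two levels is a margin.} Let $y\in I\setminus H$, $z\in I$ and $y'=(1-\eta)y+\eta z$. The map $\theta\mapsto(1-\eta)\theta+\eta z$ sends $I\cap(y+E_0)$ into $I\cap(y'+E_0)$. It multiplies volumes by $(1-\eta)^d\ge1/2$. Hence $s\,g(y')\ge k/10-8>2b$, and so
\[
(1-\eta)(I\setminus H)+\eta I\subseteq I\cap R_s .
\]
By \eqref{eq:BM}, $\mu(I\cap R_s)\ge(1-h)^{1-\eta}\ge(1-h)(1+\eta h)$. Therefore $\mu(I\setminus R_s)\le h-\eta h(1-h)\le(1-\eta/2)h$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $\beta=50M^2b$. On $\mathcal G$ we have $\sigma\le S$, and for all $s<\sigma$,
\[
s\,x_s\le6KM,\qquad s\,\pi\bigl(C(x_s)\setminus R_s\bigr)\le\beta .
\]
\end{proposition}

\begin{proof}
Suppose that $\rho(s)>b$ for some $s<\sigma$, and let $s_*\ge s_0$ be the infimum of such times. Then $\rho\le b$ before $s_*$, and $\rho(s_*)\ge b$ by right-continuity. This contradicts Lemma~\ref{lem:margin}. So $\rho\le b$ on $(0,\sigma)$, and \eqref{eq:upper} holds there. Since $x_s\ge e^{-T}$ for $s<\sigma$, we get $\sigma\le S$.

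It remains to pass from $I_s$ to the whole contour, for $s\ge s_0$. First,
\begin{equation}\label{eq:shell}
s\,\pi\bigl(C(x_s)\setminus C(x_s^-)\bigr)\le s\,x_s/K\le6M .
\end{equation}
In case (F) we have $I_s=C(x_s^-)$, so the claim follows from $b+6\le\beta$.

In case (E), apply Lemma~\ref{lem:nets}(i) to the current ellipsoid $E$ and to $W=\conv C(x_s^-)$. Since $\pi(W)\le Mx_s$, we have $s\pi(B^+\setminus B^-)\le6M^2$. The test set $B=C(x_s^-)\setminus B^+$ contains no live point, so $a_B(s)=0$. Let $u_0=s/(24M^2)$. For $s_0\le u\le u_0$, \eqref{eq:lower} gives
\[
(x_u/M)^-\ge K/(4Mu)\ge6KM/s\ge x_s ,
\]
so $B\subseteq I_u$. For $u<s_0$ we have $R_u=\Omega$. In both situations $\pi(B\setminus R_u)\le b/u$. Integrating over $[u_0/2,u_0]$ and using \eqref{eq:G2},
\[
\tfrac12u_0\,\pi(B)\le2A+b\ln2\le b .
\]
Thus $s\pi(B)\le48M^2b$. The set $C(x_s)\setminus R_s$ is disjoint from $E$, so it is covered by $B$, by $B^+\setminus B^-$ and by the shell in \eqref{eq:shell}. The three bounds add up to at most $\beta$.
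\end{proof}

\begin{theorem}\label{thm:main}
There is a universal constant $c\ge1$ with the following property. Let Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold, let $T\ge1+\ln M$ and $\delta\in(0,1)$, and consider a run in case \textup{(E)} or \textup{(F)}. Put
\[
\Lambda=\frac{M^2}{\eta^2}\Bigl(d^2\ln K+\ln\frac T\delta\Bigr),\qquad
\Delta=c\,\Lambda T\ln K,\qquad
\varepsilon_0=\sqrt{\frac{2T\ln(4/\delta)}K}+\frac\Delta K .
\]
Suppose that $K\ge c\Lambda$, and in case \textup{(F)} that $k\ge c\Lambda$. Then the run can be coupled to an exact run with $K$ live points so that, with probability at least $1-\delta$:
\begin{itemize}
\item[(a)] the run passes depth $T$, and $\Pm_i\le c\Lambda/K$ in every iteration with $X_i\ge e^{-T}$;
\item[(b)] the sets of dead points with $U\ge e^{-T}$ of the two runs have a symmetric difference of at most $\Delta$ points;
\item[(c)] both runs satisfy $|N(t)/K-t|\le\varepsilon_0$ for all $t\in[0,T]$. In particular $|\ln X_i+i/K|\le\varepsilon_0$ whenever $X_i\ge e^{-T}$.
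\end{itemize}
\end{theorem}

\begin{proof}
For large $c$ the hypotheses imply \eqref{eq:standing}. Use the coupling of Section~\ref{sec:stream} and work on $\mathcal G$. All implied constants below are universal, and $\beta=O(\Lambda)$.

\medskip\noindent\textbf{(a)} Proposition~\ref{prop:cover} and \eqref{eq:lower} give $\sigma<\infty$ and $\Pm_i\le3\beta/K$.

\medskip\noindent\textbf{(b)} The \emph{rank} of an arrival is the position of its $U$, in increasing order, among all arrivals so far. The exact run accepts precisely the arrivals of rank at most $K$. Its threshold is the $K$th smallest $U$ so far, which is at most $x_s$. After time $\sigma$ neither run holds or accepts a point with $U\ge e^{-T}$. So it suffices to count the arrivals up to time $\sigma$ that only one of the runs accepts.

An arrival accepted only by the exact run is a missed arrival. By \eqref{eq:G3} and Proposition~\ref{prop:cover}, each dyadic interval $V$ contains at most $2\beta\ln2+A\le2\beta$ missed arrivals. Those up to time $\sigma$ all occur in $(K/3,S]$, which meets $O(T)$ dyadic intervals. Their number is therefore $O(\beta T)$.

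Next fix $s\in[s_0,\sigma)$, and count the missed arrivals up to time $s$ that lie in $C(x_s)$. By \eqref{eq:G1} for $C(x_s^+)$ and the bound $sx_s\le6KM$, at most $A+13$ of them arrived by time $s/(KM)$. At most $2\beta(\log_2(KM)+2)$ arrived later. So their number is bounded by a deterministic integer $D=O(\beta\ln K)$. Every arrival up to time $s$ with $U\le x_s$ is live or was missed, so there are at most $K+D$ such arrivals, including the worst live point. Hence an arrival up to time $\sigma$ that only the region-based run accepts has rank in $(K,K+D]$.

The ranks of successive arrivals are independent, and the $j$th is uniform on $\{1,\dots,j\}$ \citep{Renyi1962}. By \eqref{eq:G1}, at most $3S$ arrivals occur up to time $S$. Among the first $\lfloor3S\rfloor$ arrivals, the number with rank in $(K,K+D]$ is a sum of independent indicators with mean at most $D\ln(3S/K)$. By Chernoff's bound it is at most $2D\ln(3S/K)+A=O(DT)$, except with probability $e^{-A}\le\delta/4$.

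The symmetric difference thus has $O(\Lambda T\ln K)$ points. For large $c$, this is at most $\Delta-\ln(4/\delta)$.

\medskip\noindent\textbf{(c)} For the exact run, $N(t)$ is a Poisson process of rate $K$. The maximal form of Bernstein's inequality gives
\[
\sup_{t\le T}|N(t)-Kt|\le\sqrt{2KT\ln(4/\delta)}+\ln(4/\delta),
\]
except with probability $\delta/2$. The counts $N(t)$ of the two runs differ by at most $\Delta-\ln(4/\delta)$, which proves the first claim. Taking $t=-\ln X_i$ proves the second. The three failure probabilities add up to at most $\delta$.
\end{proof}

\begin{corollary}\label{cor:Z}
In the setting of Theorem~\ref{thm:main}, suppose that $\Lk\le\Lk_{\max}$ and $\varepsilon_0\le\varepsilon\le1/10$. With probability at least $1-\delta$, the following hold for every $N$ with
\begin{equation}\label{eq:N}
K\ln\frac{\Lk_{\max}}{\varepsilon Z}\le N\le K(T-1).
\end{equation}
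The estimate \eqref{eq:Z} satisfies $|\hat Z/Z-1|\le3\varepsilon$. The weighted posterior sample is within total variation distance $10\varepsilon$ of that of the coupled exact run.
\end{corollary}

\begin{proof}
By (c), $N(T)\ge N$, so $e^{-\varepsilon}\xi_i\le X_i\le e^{\varepsilon}\xi_i$ for $i\le N$ in both runs. Put $\varphi(x)=0$ for $x>1$. Since $1/K\le\varepsilon$, for $x\in[\xi_i,\xi_{i-1}]$ we have
\[
\varphi(e^{\varepsilon}x)\le\Lk_i\le\varphi(e^{-2\varepsilon}x).
\]
Integrating and summing over $i$ gives
\[
(1-2\varepsilon)Z\le e^{-\varepsilon}Z-\xi_N\Lk_{\max}\le\hat Z\le e^{2\varepsilon}Z\le(1+3\varepsilon)Z .
\]

Since $\Lk_iX_i\le Z$, every weight $w_i$ of either run is at most $2Z/K$. By (b), a dead point common to both runs has indices differing by at most $\Delta$. Its two weights therefore differ by a factor of at most $e^{\Delta/K}\le e^\varepsilon$. At most $3\Delta$ points are among the first $N$ dead points of only one run: at most $\Delta$ from (b), and at most $\Delta$ per run whose index crosses $N$. The unnormalised weights thus differ in $\ell^1$ by at most
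\[
(e^\varepsilon-1)\hat Z+6\Delta Z/K\le8\varepsilon Z .
\]
The total variation distance after normalisation is at most $8\varepsilon Z/\hat Z\le10\varepsilon$.
\end{proof}

\begin{remark}[Number of live points]
Take $T=\ln(\Lk_{\max}/\varepsilon Z)+2+\ln M$, or any known upper bound on it. With $\tilde O$ hiding logarithmic factors, the corollary applies with
\begin{equation}\label{eq:K}
K=\tilde O\Bigl(\frac T{\varepsilon^2}+\frac{M^2d^2\,T}{\eta^2\varepsilon}\Bigr).
\end{equation}
For MLFriends on convex contours, take $k=\lceil c\Lambda\rceil=\tilde O(d^4)$, $n=\lfloor K/(2k)\rfloor$ and $m\ge\log_2(KT/\delta)$. By Lemma~\ref{lem:boot}, the corollary then holds with probability at least $1-2\delta$, however the metric is learned.
\end{remark}

\begin{remark}[How the errors accumulate]
\citet{Buchner2026} estimates the log-volume bias after $N$ iterations by $N\Pm$. That estimate is small only if $\Pm\ll1/N$, so that an entire run typically misses nothing. Our bias term $\Delta/K$ is the bound in (a) multiplied by $T\ln K\approx(N/K)\ln K$. A missed fraction of order $1/K$ in every iteration is therefore tolerable. We neither use nor confirm the heuristic rate $(Km/3)^{-3/2}$ of that paper.
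\end{remark}

\section{Sampling efficiently}\label{sec:cost}

The rules of Section~\ref{sec:prelim} bound the region only from below. With a tight ellipsoid, the run is also cheap in likelihood evaluations. Proposals outside $\Omega$ are discarded without evaluating the likelihood.

\begin{proposition}\label{prop:cost}
In the setting of Corollary~\ref{cor:Z}, let $\eta=1/d$. Let $R_i$ be the minimum-volume ellipsoid of the live points, dilated by $1+\eta$ and intersected with $\Omega$. Suppose that every contour lies in an ellipsoid of at most $\kappa$ times its volume. For $N$ as in \eqref{eq:N}, the first $N$ iterations use at most $K+\lceil4e\kappa N\rceil$ likelihood evaluations, with probability at least $1-\delta-e^{-N/4}$.
\end{proposition}

\begin{proof}
The live points lie in $C(x)$ for every $x>X_i$. Hence $\pi(R_i)\le(1+1/d)^d\kappa X_i\le e\kappa X_i$. As long as $\Pm_i\le1/2$, each proposal is accepted with conditional probability at least $1/(2e\kappa)$. By Theorem~\ref{thm:main}, this condition holds for all $i\le N$ except with probability $\delta$, because $c\Lambda/K\le\varepsilon$. A binomial variable with mean at least $2N$ is less than $N$ with probability at most $e^{-N/4}$, which gives the claim.
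\end{proof}

For convex contours, \eqref{eq:K} now gives a total of
\[
\tilde O\Bigl(\kappa\,T^2\bigl(\varepsilon^{-2}+d^4\varepsilon^{-1}\bigr)\Bigr)
\]
likelihood evaluations, compared with about $Ke^T$ for rejection from the prior. John's theorem gives $\kappa\le d^d$. So in any fixed dimension, the cost is nearly quadratic in $T$, uniformly over bounded plateau-free likelihoods with convex contours. If $\Omega$ and the contours are ellipsoids, then $\kappa=1$ and the cost is polynomial in $d$ as well. In general $\kappa$ can be exponentially large in $d$. The curse of dimensionality then affects the acceptance rate, while the required number of live points stays polynomial.

\section{Sampling without a margin or without convexity}\label{sec:without}

Some margin is necessary, even in the simplest problem.

\begin{proposition}\label{prop:nomargin}
Let $\Omega=[0,1]$ and $\Lk(\theta)=e^{-\lambda\theta}$ with $\lambda\ge1$. Let $R_i$ be the smallest interval containing the live points, so that $\eta=0$. If $K\le\lambda/(2\ln(4\lambda))$, then with probability at least $1/2$ we have $\hat Z\le Z/2$ for every $N$.
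\end{proposition}

\begin{proof}
With probability $(1-1/(2K))^K\ge1/2$, all initial points exceed $1/(2K)$. Then so do all later points. Hence $\hat Z\le e^{-\lambda/(2K)}\le1/(4\lambda)$, whereas $Z\ge1/(2\lambda)$.
\end{proof}

Here $\ln(\Lk_{\max}/Z)\approx\ln\lambda$, so $K$ must be exponential in the depth. With any fixed $\eta>0$, \eqref{eq:K} is nearly linear in the depth.

Some condition on the likelihood is also necessary, since an isolated narrow peak may never be found, and a populated mode can die out \citep{Buchner2026b}. Such losses make $\hat Z$ too small. The opposite error, which \citet{Mukherjee2006} and \citet{Buchner2016} observed with ellipsoidal regions, can be excluded without convexity or a margin.

\begin{proposition}\label{prop:onesided}
Let only Assumption~\ref{ass:basic} hold. Suppose that each $R_i$ contains the intersection of $\Omega$ with a union of at most $J$ ellipsoids that covers the live points. Let $T\ge1$ and $\delta\in(0,1)$, and suppose that
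\[
\zeta:=c_2\sqrt{\frac{Jd^2(T+\ln K)+\ln(1/\delta)}K}\le\frac1{10},
\]
where $c_2$ is a large universal constant. Then with probability at least $1-\delta$, we have $\hat Z\le e^{9\zeta T}Z$ for all $N\le KT$.
\end{proposition}

\begin{proof}
Let $S'=Ke^{2T}$ and $\ell=\lceil(J+1)S'\rceil$. The hypothesis gives $J,d\le K$, so $\ln\ell=O(T+\ln K)$. Consider the sets
\[
B=(B_1\cup\dots\cup B_J)\cap C(j/\ell),\qquad B_1,\dots,B_J\in\mathcal B(\Omega,\ell),\quad1\le j\le\ell .
\]
There are at most $\ell^{c_0Jd^2+1}$ of them. The $K$th arrival in $B$ occurs before time $(1-\zeta)K/\pi(B)$ with probability at most $e^{-K\zeta^2/2}$. For large $c_2$, this happens for none of the sets, except with probability $\delta/2$.

Let $s_0\le s\le S'$. Choose the sets $B^+$ of the current ellipsoids, and the least $j$ with $j/\ell>x_s$. The resulting $B$ contains all $K$ live points, so
\begin{equation}\label{eq:rate}
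x_s\ge\pi\bigl(R_s\cap C(x_s)\bigr)\ge\pi(B)-\frac{J+1}\ell\ge\frac{(1-2\zeta)K}s .
\end{equation}
Let $s_i$ be the time of the $i$th replacement. The variables $e_i=(s_i-s_{i-1})\,\pi(R_i\cap C(X_i))$ are independent standard exponentials; if the run stalls, we continue this sequence independently. By Bernstein's maximal inequality, except with probability $\delta/2$, we have $s_0\le(1+\zeta)K$ and $e_1+\dots+e_i\le i+\zeta KT$ for all $i\le KT$. By \eqref{eq:rate} there is no stall up to time $S'$, and integrating \eqref{eq:rate} gives
\[
\ln\frac{\min(s_i,S')}K\le\zeta+\frac{i/K+\zeta T}{1-2\zeta}\le\frac iK+5\zeta T<2T .
\]
So $s_i<S'$. Applying \eqref{eq:rate} at time $s_{i-1}$ now yields $X_i\ge e^{-8\zeta T}\xi_i$. As in the proof of Corollary~\ref{cor:Z}, it follows that $\hat Z\le e^{8\zeta T+1/K}Z\le e^{9\zeta T}Z$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Region-based nested sampling is usually justified by supposing that the region contains the contour. For convex contours, we have shown that this is more than is needed. It suffices that the region extends beyond the live points by a margin. Lost volume is then recovered, the bound on the missed fraction grows only logarithmically with depth, and the standard evidence estimate is accurate with polynomially many live points. In this setting, the accumulation and recovery arguments of \citet{Buchner2026} become theorems, with no assumption that the live points remain uniform or independent.

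The results have four limitations. First, the constants are not optimised, so the bounds describe scaling and do not certify a run with a few hundred live points. We do not know whether the powers of $d$ are sharp. Second, the region must satisfy its rule at every iteration, whereas many codes rebuild it only occasionally. Third, MLFriends with $n=K$ and $m\approx20$ is not covered. For $n=K$, Lemma~\ref{lem:boot} requires $m$ exponential in $k$. Smaller training samples avoid this at the price of a larger radius, and we have not bounded the acceptance rate under a learned metric. Fourth, well-separated modes make $M$ large. For them, our only useful guarantee is the one-sided Proposition~\ref{prop:onesided}.

Two questions follow. One is whether the default MLFriends bootstrap supplies enough margin by itself. The other is whether the contraction argument can be carried out mode by mode while contours split.

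\appendix

\section{Finite families of test sets}\label{app:nets}

We use the multivariate Remez inequality of \citet{Brudnyi1973}. If $W\subset\mathbb R^d$ is a bounded convex set, $F\subseteq W$ has positive volume, and $Q$ is a polynomial of degree at most $p$, then $\sup_W|Q|\le(4d\,|W|/|F|)^p\sup_F|Q|$. For a non-zero polynomial of degree at most two and $W\subseteq\Omega$, this gives
\begin{equation}\label{eq:remez}
\pi\bigl\{\theta\in W:|Q(\theta)|\le\alpha\sup\nolimits_W|Q|\bigr\}\le4d\sqrt\alpha\;\pi(W)\qquad(\alpha>0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
Set $\alpha=1/(128d^2\ell^2)$, so that $4d\sqrt{8\alpha}=1/\ell$. Polynomials of degree at most two form a space of dimension $v=(d+1)(d+2)/2\le3d^2$. In any norm, its unit sphere contains an $\alpha$-net of at most $(3/\alpha)^v$ elements. Fix one such net for the supremum norm on $W$, and one for the supremum norm on $W-W$.

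\medskip\noindent\textbf{(i)} Write $E=\{Q\ge0\}$ and $\operatorname{int}E=\{Q>0\}$, with $Q$ quadratic and $\sup_W|Q|=1$. Choose $Q'$ in the first net within $\alpha$ of $Q$, and put
\[
B^-=W\cap\{Q'>\alpha\},\qquad B^+=W\cap\{Q'\ge-\alpha\}.
\]
These sets satisfy the required inclusions. Their difference is $W\cap\{|Q'|\le\alpha\}$, which has mass at most $\pi(W)/\ell$ by \eqref{eq:remez}.

\medskip\noindent\textbf{(ii)} Write $E_0=\{q\le1\}$ for a positive definite quadratic form $q$. Let $Q=(1-q)/\sup_{W-W}|1-q|$, and choose $Q'$ in the second net within $\alpha$ of $Q$. Define
\[
g'(y)=\pi\{\theta\in W:Q'(\theta-y)\ge0\}.
\]
Fix $y\in W$, and let $\omega=\sup_{\theta\in W}|1-q(\theta-y)|$. Taking $\theta=y$ shows that $\omega\ge1$. Thus $q(\theta-y)\le2\omega$ on $W$, and for $\theta,\theta'\in W$,
\[
q(\theta-\theta')\le2q(\theta-y)+2q(\theta'-y)\le8\omega .
\]
It follows that $\sup_{W-W}|1-q|\le8\omega$, that is, $\sup_{\theta\in W}|Q(\theta-y)|\ge1/8$. The signs of $Q(\theta-y)$ and $Q'(\theta-y)$ agree unless $|Q(\theta-y)|\le\alpha$. So \eqref{eq:remez}, applied with $8\alpha$, gives
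\[
|g(y)-g'(y)|\le\pi(W)/\ell\qquad\text{for all }y\in W.
\]
Let $j=\lfloor a\ell/\pi(W)\rfloor-1\in\{-1,\dots,\ell-1\}$. Then $H=\{y\in W:g'(y)<j\,\pi(W)/\ell\}$ satisfies both inclusions in (ii). It depends only on $Q'$ and $j$.

\medskip
Let $\mathcal B(W,\ell)$ consist of all these sets $B^-$, $B^+$ and $H$, together with their complements in $W$. It has at most $2(\ell+3)(384d^2\ell^2)^{3d^2}\le\ell^{c_0d^2}$ members, because $\ell\ge\max(d,2)$.
\end{proof}

\end{document}
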